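# A Short Proof of the Bounds for Best Arm Identification in Restless Markov Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit best arm identification for restless Markov arms whose transition probability matrices (TPMs) are known up to a permutation. Karthik, Reddy and Tan bounded the growth rate of the expected stopping time from below for all policies, and from above for a policy that observes every arm at least once in every $R$ steps. We give a short proof of their theorem, for the same policy and under the same assumptions. The upper bound comes from a quadratic inequality for the expected stopping time. It needs no almost sure limits, concentration inequalities or uniform integrability. One further lemma shows that the upper bound is tight as $R\to\infty$, a question they left open.

## I. Introduction

Suppose that each of $K\ge2$ arms carries an ergodic Markov chain on a finite set, that all the chains move at every step, and that a decision entity may observe one arm per step. The entity knows the $K$ TPMs but not which arm has which. It must name the arm with the largest stationary mean reward, with error probability at most $\epsilon$.

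Karthik, Reddy and Tan [1] proved that, as $\epsilon\downarrow0$, the least expected time needed, divided by $\log(1/\epsilon)$, lies between $1/T^\star(C)$ and $1/\lim_R T_R^\star(C)$. Here $C$ is the true assignment of TPMs to arms, and the constants are values of linear programs. Our goal is a simpler proof of this theorem.

### A. The Route Through Visit Frequencies

Most of the work in [1] goes into the upper bound. That proof shows that state-action frequencies are eventually positive and then that they converge. It next shows that the stopping time diverges, and bounds it almost surely. Passing to expectations requires uniform integrability, which rests on Burkholder's inequality, a Doeblin condition and a sub-Gaussian tail bound [1, Appendices C, E–H].

### B. Working Directly at the Stopping Time

We replace all of these steps with two facts.

1. The expected number of steps at which the policy misjudges $C$ is finite.
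2. At every other step, each log-likelihood ratio (LLR) grows by a constant, plus a martingale difference, plus a telescoping term.

An LLR stopped at a time of mean $x$ is therefore within $O(\sqrt x)$ of its linear trend, in expectation. The smallest LLR cannot overshoot the stopping threshold $b$ by more than a constant. Hence $Ix\le b+O(\sqrt x)$, where $I$ is the smallest slope, and solving for $x$ gives the upper bound.

### C. Prior Works

The policy of [1] is a version of Chernoff's procedure [2], built on the delay formulation of Karthik and Sundaresan [3]. Nitinawarat and Veeravalli [4] analyse a related test for controlled Markov observations. They assume strictly positive transition probabilities and insert forced exploration times, so their result does not cover this policy. Karthik, Tan, Mukherjee and Tajer [5] treat unknown TPMs under a fixed cap on the delays, again through convergence of visit frequencies.

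Our tools are classical:

- The lower bound is the change-of-measure argument of [6], [7].
- Bounding estimation errors by a fractional power of the likelihood ratio goes back to [2]. The square-root supermartingale is standard [8, Ch. IV].
- The Poisson-equation martingale for controls that approach a stationary one is due to Mandl [9]. Related Wald identities appear in [10], [11], and second moments of stopped sums in [12].
- Section IX adapts a renewal argument used for rested arms by Anantharam, Varaiya and Walrand [13] and by Moulos [14, Lemma 1]. Degenne and Serré [15] use a related device of truncating and restarting a test.

### D. Contributions

- We prove the main theorem of [1] in full (Theorem 1), without using any lemma of [1].
- For fixed $R$ and a fixed exploration parameter, the proof bounds the remainder in the expected stopping time by $O(\sqrt{\log(1/\epsilon)})$ (Proposition 2).
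- We show that the optimal growth rate is exactly $1/\lim_R T_R^\star(C)$. We also show that $\lim_R T_R^\star(C)$ is the value of the flow-constrained program, as asked in [1, Section IX] (Theorem 2).

### E. Paper Organisation

Sections II–IV set up the model, and Section V gives the lower bound. Section VI recalls the policy, Section VII analyses it, and Section VIII assembles the main result. Section IX closes the gap between the bounds, and Section X concludes. Proofs not given in the text are in Appendices A–E.

## II. Notations and Preliminaries

Let $\mathcal A=\{1,\dots,K\}$ be the set of arms. Let $P_1,\dots,P_K$ be irreducible aperiodic TPMs on a finite set $\mathcal S$. As in [1], their corresponding rows are mutually absolutely continuous, so they have the same zero entries. The stationary mean of a given function $f:\mathcal S\to\mathbb R$ is strictly largest for $P_1$.

An *assignment* $C=(P_C^1,\dots,P_C^K)$ is a rearrangement of $(P_1,\dots,P_K)$, and $\mathcal C$ is the set of these tuples. Under $C$ the arms are independent Markov chains with a fixed initial law, and arm $a$ has TPM $P_C^a$. The best arm $a^\star(C)$ is the one carrying $P_1$. Put
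$$\mathsf{Alt}(C)=\{C'\in\mathcal C: a^\star(C')\ne a^\star(C)\}.$$
This set has at most $(K-1)(K-1)!$ elements.

We use two textbook facts about finite Markov chains [16, Ch. 1 and Theorem 4.9].

- An irreducible chain has a unique stationary distribution, which is positive. Its mean hitting times are finite, and its harmonic functions are constant.
- If the chain is also aperiodic, the powers of its TPM converge to a positive matrix.

### A. Policies

At time $t=0,1,\dots$, a policy selects an arm $A_t$ and observes its state $\bar X_t$. The first $K$ selections are $1,\dots,K$. Let $\mathcal F_t$ contain everything known just before $A_t$ is drawn, including the policy's random choices so far. At a stopping time $\tau\ge K$, the policy declares an $\mathcal F_\tau$-measurable arm $\theta$. For the analysis, we let sampling continue after $\tau$.

We write $\mathbb P_C$ and $\mathbb E_C$ for probability and expectation under $C$, usually suppressing the policy. For $\epsilon\in(0,1)$, the class $\Pi(\epsilon)$ consists of the policies with
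$$\mathbb P_C\big(\tau<\infty,\ \theta=a^\star(C)\big)\ge1-\epsilon\quad\text{for every }C\in\mathcal C.$$

## III. Delays and Last Observed States

At time $t\ge K$, the *delay* $d_a(t)$ is the time since arm $a$ was last selected, and $i_a(t)$ is the state seen on that occasion. The delays are distinct positive integers, and the smallest is $1$. Let $\mathbb S$ be the set of pairs $s=(\underline d,\underline i)$ with $\underline d$ of this form and $\underline i\in\mathcal S^K$. Write $S_t=(\underline d(t),\underline i(t))$.

The arms are independent, and the selections depend on them only through past observations. Therefore
$$\mathbb P_C(\bar X_t=j\mid\mathcal F_t,A_t)=p_C(j|S_t,A_t),\qquad p_C(j|s,a):=(P_C^a)^{d_a}(j|i_a).\tag{1}$$
Selecting $a$ and observing $j$ resets $(d_a,i_a)$ to $(1,j)$ and adds $1$ to every other delay. Thus $(S_t)$ is a Markov decision process (MDP). We denote its transition probabilities by $Q_C(s'|s,a)$.

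## IV. Log-Likelihood Ratios

For $n\ge K$, the LLR of the observations available before $A_n$ is drawn is
$$Z_{CC'}(n)=\log\frac{\mathbb P_C(\bar X_0,\dots,\bar X_{K-1})}{\mathbb P_{C'}(\bar X_0,\dots,\bar X_{K-1})}+\sum_{t=K}^{n-1}\log\frac{p_C(\bar X_t|S_t,A_t)}{p_{C'}(\bar X_t|S_t,A_t)}.\tag{2}$$
For each $d$, the matrices $P_1^d,\dots,P_K^d$ have the same zero entries, and they have positive limits as $d\to\infty$. Hence there is a constant $B<\infty$ such that
$$|Z_{CC'}(K)|\le B,\qquad |Z_{CC'}(n+1)-Z_{CC'}(n)|\le B,\tag{3}$$
and
$$D_{CC'}(s,a):=D_{\mathsf{KL}}\big(p_C(\cdot|s,a)\,\|\,p_{C'}(\cdot|s,a)\big)\in[0,B].$$

The policy's own probabilities cancel from the likelihood ratio. So $e^{-Z_{CC'}(n)}$ is the density of $\mathbb P_{C'}$ with respect to $\mathbb P_C$ on $\mathcal F_n$. Summing over the events $\{\tau=n\}$ gives
$$\mathbb P_{C'}(G)=\mathbb E_C\big[\mathbb I_G\,e^{-Z_{CC'}(\tau)}\big]\quad\text{for all }G\in\mathcal F_\tau\text{ with }G\subseteq\{\tau<\infty\}.\tag{4}$$

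## V. Lower Bound

For a finite measure $\nu$ on $\mathbb S\times\mathcal A$, put
$$\Psi_C(\nu)=\min_{C'\in\mathsf{Alt}(C)}\sum_{s,a}\nu(s,a)\,D_{CC'}(s,a).\tag{5}$$
This function is non-decreasing, concave and positively homogeneous. Let $T^\star(C)$ be its supremum over all probability distributions on $\mathbb S\times\mathcal A$.

A stopping time $\tau$ has the *occupation measure*
$$x_\tau(s,a)=\mathbb E_C\sum_{t=K}^{\tau-1}\mathbb I\{S_t=s,\ A_t=a\},\tag{6}$$
whose total mass is $\mathbb E_C[\tau]-K$.

**Proposition 1.** *Every policy in $\Pi(\epsilon)$ with $\mathbb E_C[\tau]<\infty$ satisfies*
$$(1-\epsilon)\log(1/\epsilon)-\log2-B\ \le\ \Psi_C(x_\tau)\ \le\ T^\star(C)\,\mathbb E_C[\tau].\tag{7}$$

*Proof.* This follows from (4) and Jensen's inequality; see Appendix A. ∎

### A. The Flow Constraint

Let $\Sigma(C)$ be the set of probability distributions $\nu$ on $\mathbb S\times\mathcal A$ such that
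$$\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)\,Q_C(s'|s,a)\quad\text{for all }s'\in\mathbb S.\tag{8}$$
Let $T^\star_{\rm flow}(C)$ be the supremum of $\Psi_C$ over $\Sigma(C)$.

The lower bound of [1] is stated and proved for $T^\star(C)$. From its Section V-A onwards, that paper uses the same symbol for $T^\star_{\rm flow}(C)$. We prove the theorem under both readings, the first in Section VIII and the second in Section IX.

## VI. Achievability

### A. Capping the Delays

Fix an integer $R>K$, and let $\mathbb S_R$ be the finite set of states with all delays at most $R$. Call a pair $(s,a)\in\mathbb S_R\times\mathcal A$ *allowed* if no arm other than $a$ has delay $R$ in $s$. An allowed selection keeps the state in $\mathbb S_R$, and any other selection takes it out.

**Lemma 1.** *Let $C\in\mathcal C$.*

*(a) From any state of $\mathbb S_R$, allowed selections lead to any other state of $\mathbb S_R$ with positive probability under $Q_C$.*

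*(b) For every $C'\ne C$, some allowed pair $(s^\circ,a^\circ)$ has $p_C(\cdot|s^\circ,a^\circ)\ne p_{C'}(\cdot|s^\circ,a^\circ)$.*

*Proof.* See Appendix B. ∎

Let $\Sigma_R(C)$ consist of the members of $\Sigma(C)$ supported on $\mathbb S_R\times\mathcal A$. By (8) they charge only allowed pairs, so $\Sigma_R(C)$ is exactly the feasible set of the finite linear program in [1].

By Lemma 1(a), selecting uniformly among the allowed arms makes $(S_t)$ an irreducible chain on $\mathbb S_R$. Its stationary state-action distribution $\nu^{\rm unif}_{C,R}$ lies in $\Sigma_R(C)$ and charges every allowed pair. By Lemma 1(b),
$$T_R^{\rm unif}(C):=\Psi_C(\nu^{\rm unif}_{C,R})>0.$$

Let $T_R^\star(C)$ be the maximum of $\Psi_C$ on the compact set $\Sigma_R(C)$, and fix any maximiser $\nu^\star_{C,R}$. The sets $\Sigma_R(C)$ increase with $R$, so the limit below exists and
$$0<T_R^\star(C)\le T_\infty^\star(C):=\lim_{R\to\infty}T_R^\star(C)\le T^\star_{\rm flow}(C)\le T^\star(C)\le B.\tag{9}$$

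### B. The Policy of Karthik, Reddy and Tan

Fix $\eta\in(0,1]$. For each $C\in\mathcal C$ and $s\in\mathbb S_R$, define
$$\nu_C=\eta\,\nu^{\rm unif}_{C,R}+(1-\eta)\,\nu^\star_{C,R},\qquad \mu_C(s)=\sum_a\nu_C(s,a),\qquad \lambda_C(a|s)=\frac{\nu_C(s,a)}{\mu_C(s)}.$$
Each $\lambda_C$ vanishes off the allowed pairs. There is a $\kappa>0$ such that $\lambda_C(a|s)\ge\kappa$ for all $C$ and all allowed pairs $(s,a)$.

For $L>1$, put
$$b=\log\big(L(K-1)(K-1)!\big),\qquad M_C(n)=\min_{C'\in\mathsf{Alt}(C)}Z_{CC'}(n).$$

> **Policy $\pi^\star(L,\eta,R)$** [1]. At each time $n\ge K$:
>
> 1. Choose $\bar C(n)$ uniformly among the maximisers of $C\mapsto M_C(n)$.
> 2. If $M_{\bar C(n)}(n)\ge b$, stop and declare $a^\star(\bar C(n))$.
> 3. Otherwise, draw $A_n$ from $\lambda_{\bar C(n)}(\cdot|S_n)$.

The estimate $\bar C(n)$ is $\mathcal F_n$-measurable. After stopping, we continue steps 1 and 3 forever. The law of the resulting process does not depend on $L$, and neither do the constants in the next section.

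## VII. Results on the Performance of the Policy

Fix $\eta$, $R$ and the true assignment $C$. For $C'\in\mathsf{Alt}(C)$, let $I_{C'}=\sum_{s,a}\nu_C(s,a)D_{CC'}(s,a)$. Since $\Psi_C$ is concave,
$$I:=\min_{C'\in\mathsf{Alt}(C)}I_{C'}\ \ge\ \eta\,T_R^{\rm unif}(C)+(1-\eta)\,T_R^\star(C)\ >\ 0.\tag{10}$$

### A. The Number of Wrong Estimates

**Lemma 2.** *The number $N$ of times $n\ge K$ with $\bar C(n)\ne C$ satisfies $\mathbb E_C[N]<\infty$.*

*Proof.* We telescope the supermartingale $e^{-Z_{CC'}(n)/2}$; see Appendix C. ∎

### B. The Drift of the LLRs at a Stopping Time

**Lemma 3.** *There is a constant $c<\infty$ such that every bounded stopping time $\sigma\ge K$ satisfies*
$$\sum_{C'\in\mathsf{Alt}(C)}\mathbb E_C\big|Z_{CC'}(\sigma)-I_{C'}\,\sigma\big|\le c\sqrt{\mathbb E_C[\sigma]}.\tag{11}$$

*Proof.* Up to a bounded correction, the steps with $\bar C(n)=C$ contribute a martingale. Lemma 2 bounds the remaining steps. See Appendix D. ∎

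### C. Upper Bound on the Expected Stopping Time

**Proposition 2.** *The stopping time of $\pi^\star(L,\eta,R)$ satisfies*
$$\mathbb E_C[\tau]\le\left(\sqrt{\frac{b+B}{I}}+\frac cI\right)^2.\tag{12}$$
*In particular, $\mathbb E_C[\tau]\le(\log L)/I+O(\sqrt{\log L})$ as $L\to\infty$.*

*Proof.* Let $\sigma=\min\{\tau,m\}$ for an integer $m\ge K$. For $K\le n<\tau$ we have $M_C(n)\le M_{\bar C(n)}(n)<b$. Hence $M_C(\sigma)\le b+B$ by (3).

Consider the alternative that attains the minimum in $M_C(\sigma)$. It shows that
$$I\sigma\le b+B+\sum_{C'\in\mathsf{Alt}(C)}\big|Z_{CC'}(\sigma)-I_{C'}\,\sigma\big|.$$
By Lemma 3, the finite number $y=\sqrt{\mathbb E_C[\sigma]}$ satisfies $Iy^2\le b+B+cy$. Thus $y\le\sqrt{(b+B)/I}+c/I$. Letting $m\to\infty$ proves (12) by monotone convergence. ∎

### D. Error Probability

**Lemma 4.** *For every $\epsilon\in(0,1)$, the policy $\pi^\star(1/\epsilon,\eta,R)$ belongs to $\Pi(\epsilon)$.*

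*Proof.* By Proposition 2, the policy stops almost surely. It errs only on the events $G_{C'}=\{\tau<\infty,\ \bar C(\tau)=C'\}$ with $C'\in\mathsf{Alt}(C)$.

On $G_{C'}$ we have $Z_{C'C}(\tau)\ge M_{C'}(\tau)\ge b$, because $C\in\mathsf{Alt}(C')$. Applying (4) with $C$ and $C'$ exchanged gives $\mathbb P_C(G_{C'})\le e^{-b}$. The error probability is therefore at most $(K-1)(K-1)!\,e^{-b}=\epsilon$. ∎

## VIII. The Main Result

**Theorem 1** (Karthik, Reddy and Tan [1]). *For all $\epsilon\in(0,1)$, $\eta\in(0,1]$ and integers $R>K$, the policy $\pi^\star(1/\epsilon,\eta,R)$ belongs to $\Pi(\epsilon)$. Moreover, for every $C\in\mathcal C$,*
$$\begin{aligned}
\frac1{T^\star(C)}&\le\liminf_{\epsilon\downarrow0}\inf_{\pi\in\Pi(\epsilon)}\frac{\mathbb E_C^\pi[\tau]}{\log(1/\epsilon)}
\le\limsup_{\epsilon\downarrow0}\inf_{\pi\in\Pi(\epsilon)}\frac{\mathbb E_C^\pi[\tau]}{\log(1/\epsilon)}\\
&\le\limsup_{R\to\infty}\,\limsup_{\eta\downarrow0}\,\limsup_{L\to\infty}\frac{\mathbb E_C^{\pi^\star(L,\eta,R)}[\tau]}{\log L}
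\le\frac1{\lim_{R\to\infty}T_R^\star(C)}.
\end{aligned}\tag{13}$$

*Proof.* The first assertion is Lemma 4. The first inequality follows on dividing (7) by $\log(1/\epsilon)$; policies with $\mathbb E_C[\tau]=\infty$ cannot lower the infimum.

For fixed $\eta$ and $R$, Lemma 4, Proposition 2 and (10) give
$$\limsup_{\epsilon\downarrow0}\inf_{\pi\in\Pi(\epsilon)}\frac{\mathbb E_C^\pi[\tau]}{\log(1/\epsilon)}
\le\limsup_{L\to\infty}\frac{\mathbb E_C^{\pi^\star(L,\eta,R)}[\tau]}{\log L}
\le\frac1{\eta\,T_R^{\rm unif}(C)+(1-\eta)\,T_R^\star(C)}.$$
Let $\eta\downarrow0$ and then $R\to\infty$, using (9). ∎

## IX. On the Limit of $T_R^\star(C)$ as $R\to\infty$

We now sharpen the second inequality of (7). Any stopped trajectory can be steered back to its starting state in bounded expected time. The occupation measure of the resulting closed loop satisfies the flow constraint exactly.

**Lemma 5.** *For every integer $r>K$ there is a constant $c_r<\infty$ with the following property. Start the MDP $Q_C$ at time $K$ from any distribution on $\mathbb S_r$. Then, under any selection rule, every stopping time $\tau\ge K$ of finite mean satisfies*
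$$\Psi_C(x_\tau)\le T_\infty^\star(C)\,\big(\mathbb E_C[\tau]+c_r\big).$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *For every $C\in\mathcal C$,*
$$\lim_{\epsilon\downarrow0}\inf_{\pi\in\Pi(\epsilon)}\frac{\mathbb E_C^\pi[\tau]}{\log(1/\epsilon)}=\frac1{T_\infty^\star(C)}=\frac1{T^\star_{\rm flow}(C)}.$$
*In particular, (13) holds with $T^\star_{\rm flow}(C)$ in place of $T^\star(C)$, and is then a chain of equalities.*

*Proof.* Every policy has $S_K\in\mathbb S_{K+1}$. Lemma 5 and the first inequality of (7) therefore improve the lower bound in (13) to $1/T_\infty^\star(C)$. This proves the first equality.

For the second, take $\nu\in\Sigma(C)$. Draw $S_K$ from the state marginal of $\nu$, and select arms according to the conditional law $\nu(a|s)$. By (8), the pair $(S_t,A_t)$ has law $\nu$ for all $t\ge K$. So $\tau=K+n$ has occupation measure $n\nu$.

Let $\delta_r=\mathbb P_C(S_K\notin\mathbb S_r)$, with $r$ large enough that $\delta_r<1$. The trajectories starting outside $\mathbb S_r$ contribute at most $nB\delta_r$ to each sum in (5). Applying Lemma 5 conditionally on $\{S_K\in\mathbb S_r\}$ gives
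$$n\,\Psi_C(\nu)\le T_\infty^\star(C)\,(K+n+c_r)+nB\delta_r.$$
Divide by $n$, let $n\to\infty$, and then let $r\to\infty$. This yields $\Psi_C(\nu)\le T_\infty^\star(C)$. Together with (9), it proves the second equality. ∎

**Remark.** The flow constraint cannot be dropped from Theorem 2. Take $K=2$, $\mathcal S=\{0,1\}$, $f(i)=i$ and
$$P_1=\begin{pmatrix}1/2&1/2\\1/4&3/4\end{pmatrix},\qquad P_2=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}.$$
There is a single alternative $C'$, so $T^\star(C)=\sup_{s,a}D_{CC'}(s,a)$. The probability $P_1^d(1|i)$ equals $3/4$ when $d=i=1$, and lies in $[1/2,11/16]$ otherwise. Thus $D_{CC'}(s,a)$ is bounded away from its supremum unless $d_a=i_a=1$. By (8), such pairs have total mass at most $3/4$. Hence $T^\star_{\rm flow}(C)<T^\star(C)$.

## X. Concluding Remarks

1. The analysis in Section VII uses the structure of the delays only through Lemma 1. It applies equally to finitely many hypotheses about any finite MDP whose kernels have common supports and satisfy the conclusions of that lemma.
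2. The constant $c$ in (12) depends on $\eta$ and $R$. We make no claim that the square-root remainder is optimal.
3. Lemmas 2–4 each sum over the finite set $\mathcal C$. The argument therefore does not cover unknown TPMs, as studied in [5].

## Appendix A: Proof of Proposition 1

Fix $C'\in\mathsf{Alt}(C)$. Put $u=\log(1/\epsilon)$ and $G=\{\tau<\infty,\ \theta=a^\star(C)\}$. Then $\mathbb P_C(G)\ge1-\epsilon$ and $\mathbb P_{C'}(G)\le\epsilon$. By Jensen's inequality and (4),
$$(1-\epsilon)u-\mathbb E_C[Z_{CC'}(\tau)]\le\log\mathbb E_C\big[e^{u\mathbb I_G-Z_{CC'}(\tau)}\big]\le\log\big(e^u\,\mathbb P_{C'}(G)+1\big)\le\log2.$$

Given $(\mathcal F_t,A_t)$, the term of index $t$ in (2) has mean $D_{CC'}(S_t,A_t)$, and $\{t<\tau\}\in\mathcal F_t$. The terms are bounded and $\mathbb E_C[\tau]<\infty$, so Fubini's theorem gives
$$\mathbb E_C[Z_{CC'}(\tau)]\le B+\sum_{s,a}x_\tau(s,a)\,D_{CC'}(s,a).$$
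Combining the two displays and minimising over $C'$ proves the first inequality of (7). The second holds because $\Psi_C$ is homogeneous and $x_\tau$ has mass at most $\mathbb E_C[\tau]$. ∎

## Appendix B: Proof of Lemma 1

*(a)* Let $(\underline d',\underline i')$ be the target state, with the arms labelled so that $d_1'>\dots>d_K'=1$. Choose $m$ such that $P_k^n$ is positive for all $k$ and all $n\ge m$. We construct a fixed sequence of selections during which no delay exceeds $R$.

First select the longest-waiting arm $K$ times. The delays are now a permutation of $1,\dots,K$. List the arms by decreasing delay as $(a_1,\dots,a_K)$, and consider two moves:

- Selecting $a_1$ changes the list to $(a_2,\dots,a_K,a_1)$.
- Selecting $a_2$ and then $a_1$ changes it to $(a_3,\dots,a_K,a_2,a_1)$.

Each move ends with the delays again a permutation of $1,\dots,K$, and creates no delay above $K+1\le R$. A rotation and an adjacent transposition generate all permutations, so these moves can produce the list $(1,\dots,K)$.

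Now play $m$ rounds of $1,\dots,K$. Finally, for $a=1,\dots,K$ in turn, select arm $a$ for $\ell_a$ consecutive steps, where $\ell_1=1$ and $\ell_a=d'_{a-1}-d'_a\ge1$ for $a\ge2$. When its run begins, arm $a$ has delay
$$(K-a+1)+\sum_{k<a}\ell_k\ \le\ \sum_{k=1}^K\ell_k=d_1'\le R.$$
At the end it has delay $1+\sum_{k>a}\ell_k=d_a'$.

The last selection of every arm comes at least $m$ steps after the start. The arms are independent, so the last observed states equal $\underline i'$ with positive probability.

*(b)* Choose $a^\circ$ and $i$ with $P_C^{a^\circ}(\cdot|i)\ne P_{C'}^{a^\circ}(\cdot|i)$. Let $s^\circ$ be any state whose delays are a permutation of $1,\dots,K$, with $d_{a^\circ}=1$ and $i_{a^\circ}=i$. The pair $(s^\circ,a^\circ)$ is allowed because $R>K$. ∎

## Appendix C: Proof of Lemma 2

Suppose that $Z_{CC'}(n)>0$ for all $C'\ne C$. If $C'\in\mathsf{Alt}(C)$, then $M_{C'}(n)<0<M_C(n)$. Any other $C'\ne C$ has the same alternatives as $C$, so $M_C(n)-M_{C'}(n)=Z_{CC'}(n)>0$. Hence $\bar C(n)=C$. It follows that
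$$N\le\sum_{C'\ne C}\ \sum_{n\ge K}e^{-Z_{CC'}(n)/2}.$$

Fix $C'\ne C$, and put
$$W_n=e^{-Z_{CC'}(n)/2},\qquad w(s)=\sum_{n\ge K}\mathbb E_C\big[W_n\,\mathbb I\{S_n=s\}\big].$$
It suffices to show that $w(s)<\infty$ for each of the finitely many states $s\in\mathbb S_R$.

Let $q(s'|s,a)=\sqrt{Q_C(s'|s,a)\,Q_{C'}(s'|s,a)}$. By (1) and (2),
$$\mathbb E_C\big[W_{n+1}\,\mathbb I\{S_{n+1}=s'\}\mid\mathcal F_n\big]=W_n\sum_a\lambda_{\bar C(n)}(a|S_n)\,q(s'|S_n,a).\tag{14}$$
We take expectations in (14) and sum in two ways.

*Summing over $s'$.* The Cauchy–Schwarz inequality gives $\sum_{s'}q(s'|s,a)\le1$. At the pair $(s^\circ,a^\circ)$ of Lemma 1(b), this sum equals some $\beta<1$. Therefore
$$\mathbb E_C[W_n]-\mathbb E_C[W_{n+1}]\ge\kappa(1-\beta)\,\mathbb E_C\big[W_n\,\mathbb I\{S_n=s^\circ\}\big].$$
The left side telescopes in $n$, and $\mathbb E_C[W_K]\le e^{B/2}$. Hence $w(s^\circ)<\infty$.

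*Summing over $n$.* For every allowed pair $(s,a)$,
$$w(s')\ge\kappa\,q(s'|s,a)\,w(s).$$
Since $q$ is positive wherever $Q_C$ is, finiteness of $w$ passes backwards along every allowed transition of positive probability. By Lemma 1(a), every state of $\mathbb S_R$ leads to $s^\circ$. So $w$ is finite on all of $\mathbb S_R$. ∎

## Appendix D: Proof of Lemma 3

Fix $C'\in\mathsf{Alt}(C)$. On $\mathbb S_R$, define
$$\Lambda(s,s')=\sum_a\lambda_C(a|s)\,Q_C(s'|s,a),\qquad g(s)=\sum_a\lambda_C(a|s)\,D_{CC'}(s,a).$$
The stochastic matrix $\Lambda$ is irreducible by Lemma 1(a). Its stationary distribution is $\mu_C$ by (8), and the $\mu_C$-mean of $g$ is $I_{C'}$.

The kernel of the linear map $h\mapsto h-\Lambda h$ consists of the constants, and every function in its range has $\mu_C$-mean zero. By counting dimensions, the range contains all functions of $\mu_C$-mean zero. So there is a solution $h:\mathbb S_R\to\mathbb R$ of the Poisson equation
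$$h-\Lambda h=g-I_{C'}.$$

Put
$$\Delta_t=Z_{CC'}(t+1)-Z_{CC'}(t)-I_{C'}+h(S_{t+1})-h(S_t).$$
Then $|\Delta_t|\le B':=2B+2\max|h|$. On the event $\{\bar C(t)=C\}\in\mathcal F_t$, the arm is drawn from $\lambda_C(\cdot|S_t)$, so
$$\mathbb E_C[\Delta_t\mid\mathcal F_t]=(g-I_{C'}+\Lambda h-h)(S_t)=0.$$

Summing $\Delta_t$ over $K\le t<\sigma$ gives
$$\begin{aligned}
Z_{CC'}(\sigma)-I_{C'}\sigma={}&\big[Z_{CC'}(K)-KI_{C'}+h(S_K)-h(S_\sigma)\big]\\
&+\sum_{t\ge K}\Delta_t\,\mathbb I\{t<\sigma,\ \bar C(t)\ne C\}
+\sum_{t\ge K}\Delta_t\,\mathbb I\{t<\sigma,\ \bar C(t)=C\}.
\end{aligned}$$
In absolute value, the bracket is at most $KB'$ and the first sum is at most $B'N$. The terms of the second sum are martingale differences, hence orthogonal, so its second moment is at most $B'^2\,\mathbb E_C[\sigma]$. Therefore
$$\mathbb E_C\big|Z_{CC'}(\sigma)-I_{C'}\sigma\big|\le B'\Big(K+\mathbb E_C[N]+\sqrt{\mathbb E_C[\sigma]}\Big).$$
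We have $\mathbb E_C[N]<\infty$ by Lemma 2, and $\mathbb E_C[\sigma]\ge1$. Summing over $C'$ proves (11). ∎

## Appendix E: Proof of Lemma 5

By monotone convergence in each of the finitely many sums in (5), we may assume that $\tau\le m$ for some integer $m$.

From time $\tau$ onwards, change the selection rule as follows. First select arms $1,\dots,K$, which brings the state into $\mathbb S_r$. Then select uniformly among the arms allowed under the cap $r$. Let $\sigma$ be the first time at or after $\tau+K$ with $S_\sigma=S_K$.

By Lemma 1(a), the last phase is a hitting time in a fixed finite irreducible chain. Hence $\mathbb E_C[\sigma]\le\mathbb E_C[\tau]+c_r$, where $c_r$ is $K$ plus the largest mean hitting time of that chain. No delay ever exceeds $R:=r+m$.

Because $S_\sigma=S_K$, every state $s'$ satisfies
$$\sum_{t=K}^{\sigma-1}\mathbb I\{S_t=s'\}=\sum_{t=K}^{\sigma-1}\mathbb I\{S_{t+1}=s'\}.$$
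Taking expectations, and using $\{t<\sigma\}\in\mathcal F_t$, shows that $x_\sigma$ satisfies (8). Thus $x_\sigma/(\mathbb E_C[\sigma]-K)\in\Sigma_R(C)$. Since $x_\tau\le x_\sigma$,
$$\Psi_C(x_\tau)\le\Psi_C(x_\sigma)\le T_R^\star(C)\,\mathbb E_C[\sigma]\le T_\infty^\star(C)\,\big(\mathbb E_C[\tau]+c_r\big).\qquad∎$$
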